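# MINIMAX DELAYS FOR WASSERSTEIN CHANGE POINT DETECTION WITH LIPSCHITZ NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A change in a data stream can be detected by training a Lipschitz neural network to separate recent observations from older ones. For networks of depth $d$ whose Frobenius norms have product at most $M$, the existing delay bound for a change of size $\Delta$ is of order $(dM^2+L)/\Delta^2$, where $L$ is the logarithmic cost of false alarm control. We show that the factor $M^2$ is not optimal in any fixed dimension $p$. We construct a window-free detector that retains this bound and improves the exponent of $M$ at every depth, for arbitrary pre- and post-change distributions. For $p\le3$ the dependence on the network disappears. For $p\ge5$, one hidden ReLU layer and a long pre-change history, we prove that the minimax delay is

$$\frac{L}{\Delta^2}+\min\Big\{\frac{M^{2(p-4)/(p+2)}L^{3/(p+2)}}{\Delta^2},\ \frac{\sqrt L}{\Delta^{p/2}}\Big\}$$

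up to powers of $\log(eM)$. For the exact Wasserstein distance and $p\neq4$, we determine the minimax delay up to constants, including the cost of a limited history. That delay is attained without solving any optimization problem, and false alarms are controlled however the networks are trained.

## 1 INTRODUCTION

An online change point detection (CPD) procedure must react quickly when the law of a stream changes and stay silent otherwise. Without a parametric model, its speed is measured against a distance between the two laws. For the kernel maximum mean discrepancy, the best possible delay is known up to logarithms (Kalinke & Gavioli-Akilagun, 2025). Much less is known for distances learned by neural networks.

Anonymous (2027) introduced WONDER, which compares two sliding windows through a supremum over 1-Lipschitz networks. Their Theorems 4.9–4.11 control the average run length (ARL), the false alarm probability (FAP) and the delay. If the windows are tuned to the size $\Delta$ of the change, the delay is of order $(dM^2+L)/\Delta^2$. The theorems require the exact supremum and come with no lower bound.

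The factor $M^2$ comes from a Rademacher bound (Golowich et al., 2018) that ignores the Lipschitz constraint. It diverges as the networks become rich enough to represent the Wasserstein distance. How much of this cost is necessary?

We answer this by splitting each network into a coarse part and a residual. The Lipschitz constraint controls the coarse part, so a change in it can be found by counting, with fewer samples than learning it would take. Only the residual has to be learned, and its complexity is polynomially smaller than that of the network. Appendix A.1 describes the earlier work on which this builds. Our contributions are as follows.

1. **Algorithm development:** We give a multiscale detector that needs no window length. Its ARL and FAP guarantees hold for every training method.
2. **Theoretical analysis:** We recover the WONDER delay bound up to an absolute constant. We then remove its dependence on $M$ for $p\le3$, leave only a logarithmic term for $p=4$, and lower the exponent of $M$ below 2 at every depth for $p\ge5$. For $p=5$, the exponent becomes $2/7$ at depth two and $14/15$ at depth three.
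3. **Minimax optimality:** We prove lower bounds for all detectors. They match the upper bounds for the exact Wasserstein distance and identify the exponent of $M$ at depth two.

## 2 PROBLEM FORMULATION

The observations $\mathbf z_1,\mathbf z_2,\dots$ are independent and lie in $\mathcal X\subset\mathbb R^p$. Under *the null hypothesis* they all have an unknown law $P$. Under *the alternative hypothesis* they have law $P$ for $t<\tau$ and an unknown law $Q$ for $t\ge\tau$. We write $\mathbb P_\tau$ for the law of the stream, with $\tau=\infty$ for the null. A possibly randomized stopping time $T$ must satisfy one of two constraints for every $P$:

1. *ARL control:* $\mathbb E_\infty[T]\ge\gamma$.
2. *FAP control:* $\mathbb P_\infty(T<\infty)\le\alpha$.

Subject to this, we want $T-\tau$ to be small with probability at least $1-\beta$. Here $\gamma>1$ and $\alpha,\beta\in(0,1)$.

We write $Pf=\int f\,dP$, and TV denotes total variation distance. Unless stated otherwise, the constants $c,C>0$ depend only on $p$ and may change from line to line.

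## 3 PROPOSED ALGORITHM

### 3.1 Learning the Wasserstein distance scale by scale

The Wasserstein distance $W(P,Q)$ is the supremum of $(P-Q)f$ over 1-Lipschitz functions on $\mathcal X$. Let $\mathcal F_{\rm NN}$ consist of those 1-Lipschitz functions that have the form

$$f(\mathbf x)=\mathbf W_d\,\sigma_{d-1}(\cdots\sigma_1(\mathbf W_1\tilde{\mathbf x})),\qquad \tilde{\mathbf x}=(\mathbf x,1),\qquad \prod_{\ell=1}^d\|\mathbf W_\ell\|_F\le M,$$

with arbitrary widths, $d\ge2$ and $M\ge1$. Define

$$W_{\rm NN}(P,Q)=\sup_{f\in\mathcal F_{\rm NN}}(P-Q)f\le W(P,Q).$$

The constant coordinate only enlarges the class of Anonymous (2027), so our delay upper bounds also apply to their distance.

**Windows.** At time $t$ we use every $m\in\{2,4,8,\dots\}$ that divides $t$ and satisfies $8m\le t$. The *test window* has indices in $(t-3m,t]$, the *reference window* in $(t-7m,t-4m]$, and the *pool* in $[1,n]$, where $n=t-7m$. Each window is cut into a *design*, a *training* and an *evaluation* block of length $m$.

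**Cubes.** The cubes of level $j\ge0$ are the $2^{jp}$ congruent half-open cubes that tile $[-2,2)^p$. Fix a point of $\mathcal X$ in each cube that meets $\mathcal X$. Let $\pi_j(\mathbf x)$ be the point fixed in the level-$j$ cube of $\mathbf x$, and put $\Pi_jf=f\circ\pi_j$.

**Label critics.** A labeling $\phi$ maps observations to a finite set, possibly using an independent random seed attached to each observation. Let $X_u$ and $Y_u$ count the label $u$ in the reference and test training blocks. For each $r\in\{0,m,2m,4m,\dots\}$ with $r\le n$, define

$$h(\mathbf z)=\operatorname{sign}(X_u-Y_u)\,\mathbf 1\{u\notin\{\phi(\mathbf z_1),\dots,\phi(\mathbf z_r)\}\},\qquad u=\phi(\mathbf z),\tag{1}$$

with $\operatorname{sign}(0)=0$. The indicator masks labels that were common before the change.

**Residual critics.** For a linear operator $\Pi$, choose $\hat f\in\mathcal F_{\rm NN}$ to maximize, within $m^{-1/2}$, the mean of $f-\Pi f$ on the reference training block minus its mean on the test training block. The critic is $h=\hat f-\Pi\hat f$. For $\Pi=\Pi_0$ this is the WONDER objective.

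**Interpolation at depth two.** For $d=2$ we also use a more accurate operator. Let $j\ge1$ and $k=2^j$. Let $\Theta$ be a $k^{-2}$-net of the unit ball of $\mathbb R^{p+1}$ with $|\Theta|\le k^C$, and write $\sigma_\theta(\mathbf x)=\sigma_1(\theta\cdot\tilde{\mathbf x})$. We say that $\theta$ *separates* $\mathbf x$ and $\mathbf y$ if exactly one of $\theta\cdot\tilde{\mathbf x}$ and $\theta\cdot\tilde{\mathbf y}$ is nonnegative.

For $S\in\Theta^k$, two points of $\mathcal X$ are in the same *$S$-cell* if they share a level-$j$ cube and no element of $S$ separates them. There are at most $Ck^p$ cells. In each cell, choose a simplex with vertices $\mathbf v_i$ in the cell that spans its affine hull and has at least half the supremal volume. By Cramer's rule, the barycentric coordinates satisfy $|\lambda_i|\le2$ on the cell. Pad the list to $p+1$ vertices by repetition, with $\lambda_i=0$ for the repeats, and set

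$$\Pi_Sf(\mathbf x)=\sum_{i=0}^p\lambda_i(\mathbf x)f(\mathbf v_i).$$

The labeling $\phi_S(\mathbf x)$ records the cell of $\mathbf x$, a uniform index $i\in\{0,\dots,p\}$, and a random sign with mean $\lambda_i(\mathbf x)/2$.

Let $B(S,\theta)=\{\mathbf x:\Pi_S\sigma_\theta(\mathbf x)\ne\sigma_\theta(\mathbf x)\}$, and let $\hat\mu$ be the empirical law of the two design blocks together. Choose a probability vector $\omega_j$ on $\Theta^k$ that minimizes

$$\max_{\theta\in\Theta}\ \sum_S\omega_j(S)\,\hat\mu(B(S,\theta)).\tag{2}$$

By Carathéodory's theorem we may take its support to have at most $|\Theta|+1$ elements. Put $\bar\Pi_j=\sum_S\omega_j(S)\Pi_S$.

### 3.2 Multiscale online CPD

Let $(\mathbf x_i)$ and $(\mathbf y_i)$ be the reference and test evaluation blocks. We score a critic by

$$Z(h)=\frac{\sum_{i=1}^m(h(\mathbf x_i)-h(\mathbf y_i))}{\big[\sum_{i=1}^m(h(\mathbf x_i)-h(\mathbf y_i))^2\big]^{1/2}},\qquad 0/0=0.$$

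**Algorithm 1** (input: levels $\alpha_t\in(0,1)$). For each $t$ and each admissible $m$:

1. Form $\mathcal H_1$ from the label critics of $\pi_j$ and the residual critics of $\Pi_j$, for $0\le j\le\log_2m$.
2. If $d=2$, form $\mathcal H_2$ from the label critics of $\phi_S$, $S\in\operatorname{supp}\omega_j$, and the residual critics of $\bar\Pi_j$, for $1\le j\le\log_2m$.
3. Stop if $Z(h)>\sqrt{2\log(2t|\mathcal H_i|/\alpha_t)}$ for some $i$ and some $h\in\mathcal H_i$.

We have $|\mathcal H_1|\le t^2$ and $|\mathcal H_2|\le t^C$.

## 4 THEORETICAL ANALYSIS

We first bound the complexity of the residuals. We then study a single test under each hypothesis, and finally the stopping time. The proofs are in Appendix A.2.

### 4.1 Assumptions and auxiliary results

The assumptions are those of Anonymous (2027), with the radius normalized to one. For radius $B$, replace $\Delta$ by $\Delta/B$.

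**Assumption 4.1 (Network).** Each $\sigma_\ell$ acts coordinatewise, is 1-Lipschitz and is positively homogeneous.

**Assumption 4.2 (Lipschitzness).** Each $f\in\mathcal F_{\rm NN}$ is 1-Lipschitz on $\mathcal X$.

**Assumption 4.3 (Bounded domain).** $\mathcal X$ is a Borel subset of the Euclidean unit ball.

For the upper bounds, put $L=\log(\tau/(\alpha\beta))$. With independent uniform signs $\xi_s$, define

$$R(\Pi)=\max_{U\in\{P,Q\}}\ \mathbb E_{\xi,\ \mathbf x_s\sim U}\sup_{f\in\mathcal F_{\rm NN}}\Big|\frac1{\sqrt m}\sum_{s=1}^m\xi_s(f-\Pi f)(\mathbf x_s)\Big|.$$

Set

$$a_2=\frac32,\qquad a_d=\Big(\sum_{i=0}^{d-2}(p/2)^i\Big)^{-1}\quad(d\ge3).$$

**Proposition 4.4.** *Let $j\ge1$.*

*(i) $R(\Pi_0)\le C\sqrt d\,M$, with $C$ absolute.*

*(ii) If $d\ge3$ and $p\ge5$, then $R(\Pi_j)\le C_{p,d}\,Mj2^{-a_dj}$.*

*(iii) Let $d=2$ and $m\ge4^jL$, and let the design blocks have laws $P$ and $Q$. Then $R(\bar\Pi_j)\le CMj2^{-a_2j}$ with probability at least $1-\beta/2$.*

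### 4.2 Concentration bounds

**Under the null hypothesis:** The score has a Gaussian tail for every critic.

**Theorem 4.5.** *Under the null, let $h$ be any critic built without the evaluation blocks. Conditionally on all other data, $\mathbb P_\infty(Z(h)>\nu)\le e^{-\nu^2/2}$ for every $\nu>0$.*

**Under the alternative hypothesis:** Call $(t,m)$ *aligned* if $L\le m\le\tau/10$ and $t$ is the multiple of $m$ in $[\tau+3m-1,\tau+4m-2]$. The test window then has law $Q$, while the reference window and the pool have law $P$. Also $\tau/2\le n\le\tau$ and $t\le2\tau$. Define

$$\varepsilon(N)^2=\frac{L+\sqrt{NL}+N\sqrt{L/\tau}}{m}.$$

**Theorem 4.6.** *Let $\alpha_t=\alpha/(t(t+1))$, let $(t,m)$ be aligned, and condition on the design blocks. Some score exceeds its threshold with probability at least $1-\beta/2$ if either of the following holds.*

*(i) For some labeling $\phi$ in Algorithm 1, the law $P$ charges at most $N$ labels and $\mathrm{TV}(\phi P,\phi Q)\ge C\varepsilon(N)$.*

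*(ii) For some operator $\Pi$ in Algorithm 1,*
$$\sup_{f\in\mathcal F_{\rm NN}}(P-Q)(f-\Pi f)\ge C\,\frac{R(\Pi)+\sqrt L}{\sqrt m}.$$

*For $\Pi=\Pi_0$ the constant is absolute.*

The rate in (i) is the discrete testing rate of Diakonikolas et al. (2021). We prove it for the critics (1) because these are the tests that the detector runs.

### 4.3 Theoretical results of CPD

**Under the null hypothesis:**

**Theorem 4.7 (ARL and FAP).** *For every $P$ and every way of training the critics, the choice $\alpha_t=1/(2\gamma)$ gives $\mathbb E_\infty[T]\ge\gamma$. The choice $\alpha_t=\alpha/(t(t+1))$ gives $\mathbb P_\infty(T<\infty)\le\alpha$.*

**Under the alternative hypothesis:** The next theorem is our main result. All three parts concern the same detector, which knows neither $\Delta$ nor $\tau$.

**Theorem 4.8 (Detection delay).** *Let $\alpha_t=\alpha/(t(t+1))$ and $0<\Delta\le1$. Under Assumptions 4.1–4.3, in each case below,*

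$$\tau\ge CD\quad\Longrightarrow\quad\mathbb P_\tau(T\ge\tau+CD)\le\beta.$$

*(a) $W_{\rm NN}(P,Q)\ge\Delta$ and $D=(dM^2+L)/\Delta^2$. Here $C$ is absolute.*

*(b) $W(P,Q)\ge\Delta$ and*

$$D=\frac L{\Delta^2}+\frac{\sqrt L}{\Delta^{p/2}}+\frac{\sqrt{L/\tau}}{\Delta^p}.\tag{3}$$

*For $p=4$, add $\sqrt L\log^2(2/\Delta)/\Delta^2$ to $D$. Here $C$ depends only on $p$.*

*(c) $p\ge5$, $W_{\rm NN}(P,Q)\ge\Delta$, $\tau\ge K^p$ and*

$$D=\frac{L+\sqrt L\,K^{(p-4)/2}}{\Delta^2},\qquad K=\min\Big\{\Big(\frac{M\log(eM)}{L^{1/4}}\Big)^{\frac4{p-4+4a_d}},\ \frac1\Delta\Big\}.$$

*Here $C$ depends only on $p$ and $d$.*

Since $W\ge W_{\rm NN}$, part (b) applies to every architecture. For $p\le3$ it reduces to $D\asymp L/\Delta^2$, because $\tau\ge\Delta^{-2}$. In part (c) the exponent of $M$ is

$$\frac{2(p-4)}{p-4+4a_d}<2.$$

For fixed $M$ and small $\Delta$, the condition $\tau\ge K^p$ already follows from $\tau\ge CD$.

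**Theorem 4.9 (Lower bounds).** *Fix $\eta\in(0,1)$ and let $\mathcal X$ be the unit ball. There are $c,\Delta_0>0$, depending only on $p$ and $\eta$, with the following property. Let $\Delta\le\Delta_0$, $\alpha\le1/8$ and $L=\log(\tau/\alpha)$. Let $T$ be any stopping time with FAP at most $\alpha$ for every $P$. In each case below, if $D\le\tau^{1-\eta}$, there are a pair $P,Q$ and a change point $\tau'\in[\tau,2\tau]$ such that*

$$\mathbb P_{\tau'}(T\ge\tau'+cD)\ge1/2.$$

*(a) $W(P,Q)\ge\Delta$, and $D$ is given by (3).*

*(b) $p\ge5$, the activations are ReLU, $d\ge2$, $W_{\rm NN}(P,Q)\ge\Delta$ and*

$$D=\frac1{\Delta^2}\Big(L+\frac{\sqrt L\,K_0^{(p-4)/2}}{\log^{p/2}(eM)}\Big),\qquad K_0=\min\Big\{\Big(\frac M{L^{1/4}}\Big)^{\frac4{p+2}},\ \frac1\Delta\Big\}.$$

Take $\beta=1/4$. Wherever both theorems apply, (3) is the minimax delay for $W$ up to constants if $p\ne4$. For $d=2$, Theorems 4.8(c) and 4.9(b) give the formula in the abstract. The exponent $2(p-4)/(p+2)$ tends to 2 as $p\to\infty$, so no exponent below 2 is valid in all dimensions at once.

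**Remark 4.10 (Comparison).** The bound in Theorem 4.11 of Anonymous (2027) is trivial for delays below $c\,dM^2/W_{\rm NN}^2$. Let $P$ be uniform on the ball and let $Q$ be the empirical law of $N$ draws from $P$. A volume comparison gives $W\ge cN^{-1/p}$. Symmetrization and Theorem A.3 give $W_{\rm NN}\le CM\sqrt{d/N}$ for some realization. So for every architecture, that bound is at least $c\Delta^{-p}$ on some pair with $W\ge\Delta$. For $p\ge5$ and $\tau\ge\Delta^{-p}$, Theorem 4.8(b) halves this exponent.

**Remark 4.11 (Optimization and ARL).** Part (b) uses only the label critics of the cubes, which are computed by counting. In (a) and (c), an additional optimization error $\zeta$ changes only the hypothesis, to $W_{\rm NN}\ge\Delta+\zeta$. Under ARL calibration, Theorem 4.8 holds with $1/\gamma$ in place of $\alpha$, since the proof uses only that the thresholds are $O(\sqrt L)$.

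## 5 DISCUSSION

**Conclusion.** In fixed dimension, the Lipschitz constraint reduces the statistical cost of a large critic by a polynomial factor. The reduction is obtained by testing the coarse scales and learning only the residual. With one hidden layer, the resulting exponent is optimal.

**Limitations.** The upper and lower exponents do not match for $d\ge3$, and a logarithmic gap remains for $p=4$. The constants in Theorem 4.8(b,c) depend on $p$. We claim no efficient implementation of the residual critics or of (2). The guarantees concern Algorithm 1 and do not cover the original WONDER iteration. We report no experiments.

## REFERENCES

Anonymous. Wasserstein online change point detection with neural networks. Under review at ICLR, 2027.

B. Bhattacharya and G. Valiant. Testing closeness with unequal sized samples. *NeurIPS*, 2015.

S. Bhattacharyya and A. Ramdas. Optimal distribution-free sequential change detection with conformal martingales. arXiv:2609.27179, 2026.

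S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

E. Candès. Harmonic analysis of neural networks. *Applied and Computational Harmonic Analysis*, 1999.

B. Chazelle and E. Welzl. Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete & Computational Geometry*, 1989.

I. Diakonikolas, T. Gouleakis, D. Kane, J. Peebles and E. Price. Optimal testing of discrete distributions with high probability. *STOC*, 2021.

I. Diakonikolas and D. Kane. A new approach for testing properties of discrete distributions. *FOCS*, 2016.

K. Do Ba, H. L. Nguyen, H. N. Nguyen and R. Rubinfeld. Sublinear time algorithms for earth mover's distance. *Theory of Computing Systems*, 2011.

B. Efron. Student's t-test under symmetry conditions. *Journal of the American Statistical Association*, 1969.

P. R. Gerber, Y. Han and Y. Polyanskiy. Minimax optimal testing by classification. *COLT*, 2023.

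N. Golowich, A. Rakhlin and O. Shamir. Size-independent sample complexity of neural networks. *COLT*, 2018.

D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete & Computational Geometry*, 1987.

K. Ji and Y. Liang. Minimax estimation of neural net distance. *NeurIPS*, 2018.

F. Kalinke and S. Gavioli-Akilagun. Optimal online change detection via random Fourier features. *NeurIPS*, 2025.

T. L. Lai. Information bounds and quick detection of parameter changes in stochastic systems. *IEEE Transactions on Information Theory*, 1998.

B. Lee, I. Kim and C. Park. Minimax Wasserstein testing under differential privacy. arXiv:2610.14432, 2026.

T. Pandeva, P. Forré, A. Ramdas and S. Shekhar. Deep anytime-valid hypothesis testing. arXiv:2310.19384, 2023.

L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Transactions on Information Theory*, 2008.

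M. Sellke. On size-independent sample complexity of ReLU networks. arXiv:2306.01992, 2023.

J. Siegel and J. Xu. Sharp bounds on the approximation rates, metric entropy, and n-widths of shallow neural networks. *Foundations of Computational Mathematics*, 2024.

## A APPENDICES

### A.1 Related work

Kalinke & Gavioli-Akilagun (2025) use dyadic windows to obtain nearly minimax delays for a kernel distance. Bhattacharyya & Ramdas (2026) obtain the asymptotically optimal delay $\log\tau/\mathrm{KL}(Q\|P)$ for unknown laws. Their result concerns a given pair, whereas our bounds are uniform over all pairs at a given distance. Validity for arbitrarily trained networks appears in the sequential tests of Pandeva et al. (2023). Theorem 4.5 is the classical symmetry argument of Efron (1969), and the block argument in Lemma A.2 follows Lai (1998).

The reduction of Wasserstein testing to discrete tests on nested grids is due to Do Ba et al. (2011). They also proved offline lower bounds of order $\Delta^{-p/2}$ for known $P$ and $\Delta^{-2p/3}$ for two unknown laws. Lee et al. (2026) study the private offline problem. Discrete testing with unequal samples was treated by Bhattacharya & Valiant (2015), Diakonikolas & Kane (2016) and, at high confidence, Diakonikolas et al. (2021). Our sign critics and the estimates in Step 1 of Appendix A.2.2 follow Gerber et al. (2023, Proposition 4). Our discrete hard instance adapts those of Paninski (2008) and Diakonikolas & Kane (2016). Theorems 4.8(b) and 4.9(a) bring these ideas to the sequential problem.

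For neural distances, Golowich et al. (2018) and Sellke (2023) give complexity bounds that are linear in $M$. Ji & Liang (2018) give estimation lower bounds without a separate Lipschitz constraint. We know of no earlier determination of the exponent of $M$ under both constraints, and Theorems 4.8(c) and 4.9(b) are the main new results. Their proofs use ε-nets and low-crossing partitions (Haussler & Welzl, 1987; Chazelle & Welzl, 1989) and ridgelets (Candès, 1999). The exponent $3/2$ for a single neuron is familiar from approximation theory (Siegel & Xu, 2024).

### A.2 Technical lemmas and missing proofs

In the upper bounds we call an event *likely* if it fails with probability at most $e^{-8L}\le\beta\tau^{-8}$. At an aligned pair, $\tau\ge20$ and all thresholds are at most $C\sqrt L$. For $\mathcal H_1$ this constant is absolute.

#### A.2.1 Proofs for Section 4.1

**Proof of Proposition 4.4.** Part (i) follows from Theorem A.3 and the bound $|\Pi_0f|\le\sqrt2M$.

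For the other parts, let $\mathcal G_\ell$ be the class of scalar networks of depth $\ell$ with norm product at most 1. Its members are 1-Lipschitz and bounded by $\sqrt2$. Homogeneity and the Cauchy–Schwarz inequality give

$$\mathcal F_{\rm NN}\subset M\mathcal G_d,\qquad\mathcal G_{\ell+1}\subset\operatorname{conv}\{\pm\sigma_\ell\circ g:g\in\mathcal G_\ell\}.\tag{4}$$

*Part (ii).* Define

$$R_\ell(j)=\sup_{\mathbf x_1,\dots,\mathbf x_m\in\mathcal X}\mathbb E\sup_{g\in\mathcal G_\ell}\Big|m^{-1/2}\sum_s\xi_s\big(g(\mathbf x_s)-g(\pi_j\mathbf x_s)\big)\Big|.$$

The functions $\sigma_\theta-\Pi_j\sigma_\theta$, $\|\theta\|\le1$, are bounded by $C2^{-j}$ and are Lipschitz in $\theta$ in the supremum norm. By (4) and Dudley's bound, $R_2(j)\le C2^{-j}\sqrt{j+1}$.

Now fix $i\le j$ and put $N=2^{ip}$. Write $g\in\mathcal G_\ell$ as $g_0+g_1$, where $g_0$ is $\Pi_ig$ rounded to $2^{-j}\mathbb Z$. There are at most $(C2^j)^N$ choices of $g_0$. The function $g_1$ is $g-\Pi_ig$ plus a function that is constant on level-$i$ cubes and bounded by $2^{-j}$. On any sample, these functions therefore have normalized complexity at most $R_\ell(i)+2^{-j}\sqrt N$.

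Since $g_0\circ\pi_j=g_0$,

$$\sigma_\ell(g)-\sigma_\ell(g\circ\pi_j)=[\sigma_\ell(g_0+g_1)-\sigma_\ell(g_0)]-[\sigma_\ell(g_0+g_1\circ\pi_j)-\sigma_\ell(g_0)].$$

For fixed $g_0$, contraction bounds the expected supremum of the normalized Rademacher sum by $4(R_\ell(i)+2^{-j}\sqrt N)$. The left side is bounded by $C2^{-j}$, so McDiarmid's inequality makes this supremum sub-Gaussian with parameter $C2^{-j}$. Maximizing over $g_0$ and using (4),

$$R_{\ell+1}(j)\le4R_\ell(i)+C2^{-j+ip/2}\sqrt{j+1}.$$

Suppose $R_\ell(i)\le C_{p,\ell}2^{-bi}\sqrt{i+1}$ for all $i$. Taking $i=\lfloor j/(b+p/2)\rfloor$ gives the same kind of bound for $R_{\ell+1}$, with exponent $b'$ given by $1/b'=1+p/(2b)$. Starting from $b=1$ at depth two yields $a_d$.

*Part (iii).* We first show that the optimal value of (2) is at most $Cj/k$. Fix a probability measure $\nu$ on $\Theta$. As $(\mathbf x,\mathbf y)$ varies, the set of $\theta\in\Theta$ that separate $\mathbf x$ and $\mathbf y$ takes at most $(C|\Theta|^p)^2$ values. A sample $S\sim\nu^k$ misses a given set of mass greater than $u$ with probability at most $e^{-uk}$. For $u=Cj/k$, some $S$ therefore meets every separating set of mass greater than $u$. Any two points in a common $S$-cell are then separated by a set of $\nu$-mass at most $u$.

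If $\theta$ separates $\mathbf x$ from none of the vertices of its cell, then $\sigma_\theta$ agrees with one affine function at $\mathbf x$ and at all these vertices. In that case $\mathbf x\notin B(S,\theta)$. Hence

$$\int\hat\mu(B(S,\theta))\,d\nu(\theta)\le(p+1)u.$$

Since $\nu$ was arbitrary, the minimax theorem for finite games proves the claim.

Let $\mu=(P+Q)/2$. There are at most $|\Theta|^{k+1}$ sets $B(S,\theta)$, and they do not depend on the data. By Chernoff's bound, it is likely that all of them satisfy

$$\mu(B)\le2\hat\mu(B)+C(kj+L)/m\le2\hat\mu(B)+Cj/k.$$

Put $h_\theta=\sigma_\theta-\bar\Pi_j\sigma_\theta$. For every $S$ we have $|\sigma_\theta-\Pi_S\sigma_\theta|\le C/k$. On the event above, Jensen's inequality gives

$$|h_\theta|\le C/k,\qquad \mu h_\theta^2\le Cj/k^3\qquad(\theta\in\Theta).$$

By Bernstein's maximal inequality, the normalized complexity of $\{h_\theta:\theta\in\Theta\}$ under $P$ or $Q$ is at most

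$$C\big(jk^{-3/2}+j/(k\sqrt m)\big)\le Cjk^{-3/2}.$$

The map $\theta\mapsto h_\theta$ is $C$-Lipschitz in the supremum norm. By Dudley's bound, the differences $h_\theta-h_{\theta'}$ with $\|\theta-\theta'\|\le k^{-2}$ add at most $Ck^{-2}\sqrt j$. Now apply (4). ∎

#### A.2.2 Proofs for Section 4.2

**Proof of Theorem 4.5.** The differences $h(\mathbf x_i)-h(\mathbf y_i)$ are conditionally independent and symmetric. Condition also on their absolute values and apply Hoeffding's inequality to their signs. ∎

**Lemma A.1.** *Fix $h$ and let $\chi=h(\mathbf x)-h(\mathbf y)$ for independent $\mathbf x\sim P$ and $\mathbf y\sim Q$. Suppose $|\chi|\le b$, and put $G=\mathbb E\chi$ and $V=\mathbb E\chi^2$. For every $C_1$ there is a $C_2$ such that*

$$G>C_2\big(\sqrt{VL/m}+bL/m\big)$$

*implies $Z(h)>C_1\sqrt L$ with probability at least $1-2e^{-8L}$.*

*Proof.* By Bernstein's inequality, both of the following are likely:

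$$\sum_i\chi_i\ge mG-C(\sqrt{mVL}+bL)\ge mG/2,\qquad\sum_i\chi_i^2\le C(mV+b^2L).$$

Divide the first bound by the square root of the second. ∎

**Proof of Theorem 4.6(ii).** All residuals are bounded by a constant, which is 2 for $\Pi_0$. By symmetrization and McDiarmid's inequality, it is likely that the training objective is uniformly within $C(R(\Pi)+\sqrt L)/\sqrt m$ of its expectation. The trained critic then has $G$ at least half the supremum in the hypothesis. Since $V\le C$ and $L\le m$, Lemma A.1 applies. ∎

**Proof of Theorem 4.6(i).** The hypothesis forces $\varepsilon(N)\le1$. We will find one deterministic $r$ for which the critic (1) succeeds.

For the analysis, replace the two training sizes and the mask length by independent Poisson variables with the same means. A Poisson variable with integer mean $a\ge1$ equals $a$ with probability at least $1/(e\sqrt a)$. Returning to fixed sizes therefore multiplies failure probabilities by at most $e^3\tau^{3/2}$. We use at most four likely events in the Poisson model and then Lemma A.1. The total failure probability is at most $(4e^3\tau^{3/2}+2)\beta\tau^{-8}\le\beta/2$.

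Let $P_u$ and $Q_u$ be the label probabilities. Put

$$\delta_u=|P_u-Q_u|,\qquad w_u=P_u+Q_u,$$
$$g_u=\delta_u\min\Big\{1,\frac{m\delta_u}{\sqrt{1+mw_u}}\Big\},\qquad v_u=w_u\min\{1,mw_u\}.$$

Let $A$ be the set of unmasked labels and $s_u=\operatorname{sign}((P_u-Q_u)(X_u-Y_u))$. Then

$$G=\sum_{u\in A}\delta_us_u,\qquad V\le2\sum_{u\in A}w_u\mathbf 1\{X_u\ne Y_u\}.$$

*Step 1: one label.* By symmetry, suppose $P_u>Q_u$. Write $X_u=Y'+J$ with independent $Y'\sim\mathrm{Poi}(mQ_u)$ and $J\sim\mathrm{Poi}(m\delta_u)$. Since $Y'-Y_u$ is symmetric,

$$\mathbb Es_u\ge\mathbb P(-J<Y'-Y_u\le0)\ge\tfrac12\mathbb P(|Y'-Y_u|<J).$$

Given $J\ge1$, cut the integers into blocks of length $J$. By Chebyshev's inequality, at most $4\sqrt{mQ_u}/J+2$ blocks carry three quarters of the law of $Y_u$. By Cauchy–Schwarz, $Y'$ and $Y_u$ share a block with probability at least $c\min\{1,J/\sqrt{1+mw_u}\}$.

If $m\delta_u\le1$, then $\mathbb P(J\ge1)\ge m\delta_u/2$. Otherwise $\mathbb P(J\ge m\delta_u/2)\ge1/8$ by the Paley–Zygmund inequality. In both cases $\delta_u\mathbb Es_u\ge cg_u$.

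Chernoff's bound gives

$$\mathbb P(s_u\ne1)\le e^{-m(\sqrt{P_u}-\sqrt{Q_u})^2}\le e^{-m\delta_u^2/(2w_u)}.$$

Thus $\delta_u(1-s_u)$ lies in $[0,2w_u]$ and exceeds $x>0$ with probability at most $e^{-mx^2/(8w_u)}$. Consequently $\delta_us_u$ is sub-Gaussian with variance proxy $C\min\{w_u^2,w_u/m\}=Cv_u/m$.

*Step 2: summing over labels.* Define

$$\Gamma=\sum_{u\in A}g_u,\qquad U=\sum_{u\in A}P_u\min\{1,mP_u\}.$$

If $Q_u>2P_u$, then $\delta_u\ge w_u/3$ and so $v_u\le Cg_u$. Otherwise $w_u\le3P_u$. Hence $\sum_Av_u\le C(\Gamma+U)$.

Given $A$, the labels are independent, and both of the following are likely:

$$G\ge c\Gamma-C\sqrt{L(\Gamma+U)/m},\qquad V\le C(\Gamma+U+L/m).$$

The first follows from Step 1. For the second, the term $w_u\mathbf 1\{X_u\neq Y_u\}$ is at most $v_u$ when $mw_u\ge1$. The other terms are at most $1/m$ and have means at most $v_u$, so Bernstein's inequality applies to their sum. Lemma A.1 therefore applies once

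$$\Gamma\ge C\big(\sqrt{LU/m}+L/m\big).\tag{5}$$

*Step 3: choosing the mask.* Let $\bar r$ be the largest of $m,2m,4m,\dots$ that is at most $\max\{m,\min\{n,N\}\}$. Divide the labels with $P_u>Q_u$ into the groups

$$I_0=\{P_u>1/m\},\qquad I_r=\{1/(2r)<P_u\le1/r\}\ \ (m\le r<\bar r),\qquad I_{\bar r}=\{P_u\le1/\bar r\}.$$

The sums $e_r=\sum_{u\in I_r}\delta_u$ add up to $\mathrm{TV}(\phi P,\phi Q)$.

For $r=0$ nothing is masked and $U\le1$. On $I_0$ we have $g_u\ge c\min\{\delta_u,\delta_u^2\sqrt{m/P_u}\}$. Split $I_0$ according to which term is smaller, and use Cauchy–Schwarz with $\sum_u\sqrt{P_u}\le\sqrt N$. This gives $\Gamma\ge c\min\{e_0,e_0^2\sqrt{m/N}\}$. So (5) holds if $e_0\ge C\varepsilon(N)$.

For $r\ge m$, the labels lie in $A$ independently with probabilities $e^{-rP_u}$. Using $e^x-1\le xe^x$,

$$\log\mathbb Ee^{rU/2}\le\sum_umP_u\,\frac{rP_u}2\,e^{-rP_u/2}\le m.$$

It is therefore likely that $U\le Cm/r$.

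The sum $\sum_{u\in I_r\cap A}\delta_u$ has mean at least $e_r/e$ and terms at most $1/r$. If $e_r\ge CL/r$, it is likely to be at least $e_r/6$. On $I_r$ we have $g_u\ge cm\delta_u^2$. Also $|I_r|\le N_r$, where $N_r=2r$ for $r<\bar r$ and $N_{\bar r}=N$. Cauchy–Schwarz then gives $\Gamma\ge cme_r^2/N_r$. So (5) holds if $e_r\ge Cb_r$, where

$$b_r=(N_r/m)^{1/2}(L/r)^{1/4}+\sqrt{N_rL}/m+L/r.$$

We have $\bar r\ge\min\{n,N\}/2$, and $\bar r\le N$ whenever $\bar r>m$. Summing the geometric series gives

$$\sum_{r\ge m}b_r\le C\big(\varepsilon(N)+\varepsilon(N)^2\big)\le C\varepsilon(N).$$

Under the hypothesis, at least one group therefore meets its condition. ∎

#### A.2.3 Proofs of the upper bounds in Section 4.3

**Proof of Theorem 4.7.** At time $t$ there are at most $t$ window lengths and two families. By Theorem 4.5, an alarm at time $t$ has probability at most $\alpha_t$. Summing over $t$ gives the FAP bound. Under ARL calibration, $\mathbb P_\infty(T\le x)\le x/(2\gamma)$, and integrating the tail over $[0,2\gamma]$ gives $\mathbb E_\infty[T]\ge\gamma$. ∎

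**Proof of Theorem 4.8.** Let $m$ be the smallest power of two that is at least $C_0D$, for a large constant $C_0$. If $\tau\ge20C_0D$, there is an aligned pair $(t,m)$, and $t<\tau+8C_0D$. It suffices to verify one hypothesis of Theorem 4.6 with probability at least $1-\beta/2$.

*(a)* Apply Theorem 4.6(ii) to $\Pi_0$, using Proposition 4.4(i).

For the other parts, we may assume that no labeling satisfies Theorem 4.6(i). If $f$ is 1-Lipschitz, then $\Pi_if-\Pi_{i-1}f$ is constant on level-$i$ cubes and bounded by $C2^{-i}$. Telescoping gives, for $j\le\log_2m$,

$$(P-Q)\Pi_jf\le CE_j,\qquad E_j:=\sum_{i=1}^j2^{-i}\varepsilon(2^{ip}).\tag{6}$$

By the definition of $\varepsilon$,

$$\sqrt m\,E_j\le\sqrt L+L^{1/4}\sum_{i=1}^j2^{i(p/4-1)}+(L/\tau)^{1/4}\sum_{i=1}^j2^{i(p/2-1)}.\tag{7}$$

*(b)* Choose the smallest $j$ with $8\sqrt p\,2^{-j}\le\Delta/2$. Then $2^j\le C/\Delta\le m$, and (6) gives $W\le\Delta/2+CE_j$.

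The first sum in (7) is $O(1)$ for $p\le3$, equals $j$ for $p=4$, and is $O(\Delta^{1-p/4})$ for $p\ge5$. The second is $O(\Delta^{1-p/2})$ for $p\ge3$. For $p\le2$ it is at most $j\le C\tau^{1/4}$. In every case $E_j\le C\Delta\sqrt{D/m}$. For large $C_0$ this contradicts $W\ge\Delta$, so some cube labeling satisfies Theorem 4.6(i).

*(c)* If $K=1/\Delta$, then $\tau\ge\Delta^{-p}$ and the claim follows from (b). Otherwise let $j\ge1$ be the smallest integer with $k:=2^j\ge K$. Then $k\le2\max\{1,K\}$ and

$$j\le C\log(eM),\qquad m\ge k^2L,\qquad\tau\ge ck^p.$$

By (7) and the definition of $K$,

$$\sqrt m\,E_j+Mjk^{-a_d}\le C\big(\sqrt L+L^{1/4}k^{p/4-1}\big)\le C\Delta\sqrt D.\tag{8}$$

For $d\ge3$, take $\Pi=\Pi_j$. For $d=2$, take $\Pi=\bar\Pi_j$ and condition on design blocks for which Proposition 4.4(iii) holds. In the latter case, writing $\varsigma$ for the sign in $\phi_S$,

$$\Pi_Sf(\mathbf x)-\Pi_jf(\mathbf x)=\mathbb E\big[2(p+1)\varsigma\,\big(f(\mathbf v_i)-f(\pi_j\mathbf x)\big)\mid\mathbf x\big].$$

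The expression inside the expectation is a function of the label and is bounded by $C/k$. Hence, for $S\in\operatorname{supp}\omega_j$,

$$(P-Q)(\Pi_Sf-\Pi_jf)\le Ck^{-1}\varepsilon(Ck^p)\le CE_j.$$

In both cases, (6) and (8) give $(P-Q)\Pi f\le\Delta/2$ for all $f\in\mathcal F_{\rm NN}$ when $C_0$ is large. The supremum in Theorem 4.6(ii) is therefore at least $\Delta/2$. By Proposition 4.4 and (8), the level it must reach is at most $C_{p,d}\Delta\sqrt{D/m}$, which is below $\Delta/2$ for large $C_0$. ∎

#### A.2.4 Proof of the lower bounds in Section 4.3

Here $L=\log(\tau/\alpha)$, and constants may also depend on $\eta$. We take $m=\lfloor c_0D\rfloor$ for a small $c_0$. Since $\tau\ge D\ge\Delta^{-2}$, choosing $\Delta_0$ last makes $m$ and $L$ as large as we need.

For a prior on $(P,Q)$, let $\mathbb M_0$ be the mixture law of $n+m$ draws from $P$. Let $\mathbb M_1$ be the mixture law of $n$ draws from $P$ followed by $m$ draws from $Q$.

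**Lemma A.2.** *Suppose the pair is at distance at least $\Delta$ with prior probability at least $9/10$. Suppose also that, for all $n\le2\tau$ and all possibly randomized events $A$,*

$$\mathbb M_1(A)\le\big(Ce^{\eta L/2}\,\mathbb M_0(A)\big)^{1/2}+1/20.\tag{9}$$

*Then some pair at distance at least $\Delta$ and some $\tau'\in[\tau,2\tau]$ satisfy $\mathbb P_{\tau'}(T\ge\tau'+m)\ge1/2$.*

*Proof.* The interval $[\tau,2\tau]$ contains at least $\tau^\eta/2$ disjoint blocks $[\tau',\tau'+m)$. Under the null mixture, $T$ falls in one particular block with probability at most $2\alpha\tau^{-\eta}\le2e^{-\eta L}$. Put the change at the start of that block.

By (9), $T$ falls in the block with probability at most $1/8$. Also $T<\tau'$ has probability at most $\alpha\le1/8$. So with probability at least $1-1/4-1/10$, the pair is at distance at least $\Delta$ and $T\ge\tau'+m$. Some such pair satisfies the claim. ∎

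By Cauchy–Schwarz, (9) holds whenever $1+\chi^2(\mathbb M_1\|\mathbb M_0)\le Ce^{\eta L/2}$.

**The term $L/\Delta^2$.** Let $P$ be uniform on $\{\mathbf 0,\mathbf e_1\}$, and obtain $Q$ by moving mass $\Delta$ from $\mathbf e_1$ to $\mathbf 0$. The function $(x_1)_+$ shows that $W\ge\Delta$, and that $W_{\rm NN}\ge\Delta$ for ReLU networks of any depth. Since $1+\chi^2=(1+4\Delta^2)^m$, Lemma A.2 applies for $m\le\eta L/(8\Delta^2)$. This proves both parts of Theorem 4.9 whenever $D\le CL/\Delta^2$.

**Proof of Theorem 4.9(a).** Choose $N\asymp\Delta^{-p}$ pairs $(\mathbf a_i,\mathbf b_i)$ in the ball, with all $2N$ points at mutual distance at least $40\Delta$. Put $q=\min\{1,\tau/N\}$. We may assume $\sqrt{NL/q}\ge L/\Delta^2$, so that $D\asymp\sqrt{NL/q}$.

We then have $m\le Nq$. Indeed, if $q<1$ then $Nq=\tau$, and if $q=1$ then $N\ge L$.

Take independent $H_i\sim\mathrm{Bernoulli}(q)$ and uniform signs $\xi_i$, and define

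$$\mu=\sum_i\frac{1+H_i/q}{2N}(\delta_{\mathbf a_i}+\delta_{\mathbf b_i}),\qquad\mu'=\mu+\sum_i\frac{\xi_i}{2N}(\delta_{\mathbf a_i}-\delta_{\mathbf b_i}).$$

These measures have the same mass, which is at least 1 and has mean 2. Let $P$ and $Q$ be their normalizations. With probability at least $9/10$ the mass is at most 20. In that case $\mathrm{TV}(P,Q)\ge1/40$ and $W(P,Q)\ge\Delta$.

Consider two Poisson processes. The first has intensity $4\tau\mu$. The second has intensity $2m\mu$ under the null and $2m\mu'$ under the alternative. With probability at least $19/20$ they have at least $2\tau$ and $m$ points, respectively. Ordering the points at random then produces the fixed-size samples. Treating a shortage of points as non-occurrence of $A$, we see that (9) follows from a $\chi^2$ bound for the Poisson experiment.

This experiment is a product over the pairs. For one pair, let $X$ and $Y$ be the total counts in the two processes. The hypotheses differ only in how the $Y$ points are split. Each goes to $\mathbf a_i$ with probability $1/2$ under the null, and with probability $(1+\xi\epsilon_H)/2$ under the alternative, where $\epsilon_H=1/(1+H/q)$.

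Let $(H,\xi)$ and $(H',\xi')$ be independent draws from the posterior given $(X,Y)$. The conditional second moment of the likelihood ratio is

$$\mathbb E(1+\xi\xi'\epsilon_H\epsilon_{H'})^Y\le1+2^Y\mathbf 1\{Y\ge2\}\,\mathbb E[\epsilon_H^2\mid X,Y]^2.$$

If $q<1$, the two Poisson means add up to at most 12. The posterior odds of $H=0$ are then at most $e^{12}q^{X+Y-1}$. Hence $\mathbb E[\epsilon_H^2\mid X,Y]\le Cq$ on $\{Y\ge2\}$. This bound is trivial if $q=1$.

Since $m\le Nq$,

$$\mathbb E\big[2^Y\mathbf 1\{Y\ge2\}\big]\le C\Big(\frac{m^2}{N^2}+q\,\frac{m^2}{N^2q^2}\Big)\le\frac{Cm^2}{qN^2}.$$

Multiplying over the pairs gives $1+\chi^2\le\exp(Cqm^2/N)\le e^{\eta L/2}$ for small $c_0$. Lemma A.2 completes the proof. ∎

**Proof of Theorem 4.9(b).** We may assume that $K_0^{(p-4)/2}\ge C_3\sqrt L$ for a large constant $C_3$, since otherwise $D\le CL/\Delta^2$. For a small constant $c_1$, chosen before $C_3$, set

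$$k=c_1K_0/\log K_0,\qquad\ell=\log k,\qquad s=\lceil\ell\sqrt{Lk^p}\rceil.$$

Then $k$ is large and $L\le k^{p-2}$. It follows that

$$k\ell\le s\le k^p,\qquad sk/\ell\le2c_1M^2,\qquad k\ell\Delta\le c_1.\tag{10}$$

*Step 1: ridge functions.* Let $P$ be uniform on the ball, and write $\langle f,g\rangle=\operatorname{Cov}_P(f,g)$. Define

$$\psi(x)=\sum_{i=0}^{p+2}(-1)^i\binom{p+2}i(x-i)_+.$$

This function is supported on $[0,p+2]$, and $|\hat\psi(\omega)|=|1-e^{-\mathrm i\omega}|^{p+2}/\omega^2$. In particular $|\hat\psi(\omega)|^2\le C|\omega|^{p-1}$.

Let $\theta=(\mathbf w,b)$ be uniform on $\mathbb S^{p-1}\times[-2,2]$, and put $g_\theta(\mathbf x)=\psi(k(\mathbf w\cdot\mathbf x-b))$. This function is bounded and supported on a slab of width $C/k$. Hence $Pg_\theta^2\le C/k$ and $|Pg_\theta|\le C/k$. Integrating over $b$ gives $\mathbb E_\theta g_\theta(\mathbf x)^2=\|\psi\|_2^2/(4k)$ on the ball.

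We claim that every $f\in L^2(P)$ satisfies

$$\mathbb E_\theta\langle g_\theta,f\rangle^2\le Ck^{-p-1}\langle f,f\rangle.\tag{11}$$

Let $\varphi$ be $f-Pf$ times the density of $P$. Plancherel's identity in $b$ gives

$$\int_{\mathbb R}\langle g_\theta,f\rangle^2db=\frac1{2\pi k^2}\int|\hat\psi(\omega/k)|^2|\hat\varphi(\omega\mathbf w)|^2d\omega\le\frac C{k^{p+1}}\int|\omega|^{p-1}|\hat\varphi(\omega\mathbf w)|^2d\omega.$$

Averaging over $\mathbf w$ and applying Plancherel's identity in $\mathbb R^p$ proves (11).

*Step 2: a random network.* Take independent $\theta_i$ and uniform signs $\xi_i$, and let

$$F=\sqrt{k/s}\,\sum_{i=1}^s\xi_ig_{\theta_i}.$$

Call $F$ *good* if, on the ball,

$$c\le\langle F,F\rangle\le C,\quad\|F\|_\infty\le C_4\sqrt\ell,\quad\operatorname{Lip}(F)\le C_4k\sqrt\ell,\quad\sup_\theta|\langle g_\theta,F\rangle|\le\frac{C\ell}{\sqrt{sk}}.\tag{12}$$

We show that $F$ is good with probability at least a positive constant. Step 1 gives $\mathbb E\langle F,F\rangle\asymp1$ and

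$$\mathbb E\langle F,F\rangle^2\le\mathbb E\,PF^4\le C(1+k/s)\le C.$$

By Paley–Zygmund, the lower bound in (12) holds with a fixed positive probability. It remains to make each upper bound fail with arbitrarily small probability by increasing its constant. For $\langle F,F\rangle$ this is Markov's inequality.

Since $s\ge k\ell$, Chernoff's bound on a $1/k$-net, applied to slightly widened slabs, shows that no point of the ball lies in more than $Cs/k$ slabs. Condition on such $\theta_i$. The kinks of $F$ cut the ball into at most $Cs^p$ regions. On each region, $\nabla F$ is a sum of at most $Cs/k$ vectors of norm at most $Ck\sqrt{k/s}$, with independent signs. Hoeffding's inequality and a union bound give the Lipschitz estimate. The same argument bounds $|F|$ on the net, and the Lipschitz estimate extends this bound to the ball.

Finally,

$$\sqrt{sk}\,\langle g_\theta,F\rangle=\sum_i\xi_ik\langle g_\theta,g_{\theta_i}\rangle.$$

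The terms are bounded by $C$, and by (11) their total variance is at most $Csk^{-p}\le C$. The sum is $Ck^{p+2}$-Lipschitz in $\theta$. Bernstein's inequality on a $k^{-p-2}$-net gives the last bound in (12).

*Step 3: the alternatives.* Draw $F$ conditionally on being good, and set

$$dQ=\big(1-\epsilon(F-PF)\big)\,dP,\qquad\epsilon=C_5k\sqrt\ell\,\Delta.$$

By (10) and (12), this is a probability measure if $c_1$ is small. The function $f=1+F/(C_4k\sqrt\ell)$ is nonnegative and 1-Lipschitz on the ball. For large $C_5$,

$$(P-Q)f=\frac{\epsilon\langle F,F\rangle}{C_4k\sqrt\ell}\ge\Delta.$$

The function $f$ uses $(p+3)s$ ReLU units with input weights of norm at most $C$ and output weights at most $C\sqrt{k/(s\ell)}$, together with one constant unit. Its norm product is at most $C\sqrt{sk/\ell}\le M$. Since $f\ge0$, additional layers of width one and weight one leave it unchanged. Thus $W_{\rm NN}(P,Q)\ge\Delta$ at every depth $d\ge2$.

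*Step 4: the second moment.* Since $K_0\le M$, we have $D\le C\sqrt L\,k^{(p-4)/2}/(\ell\Delta^2)$. Therefore

$$m\epsilon^2\le Cc_0\sqrt{Lk^p}\le Cc_0s/\ell.\tag{13}$$

For independent good $F$ and $F'$,

$$1+\chi^2=\mathbb E(1+\epsilon^2\langle F,F'\rangle)^m\le\mathbb Ee^{m\epsilon^2\langle F,F'\rangle}.$$

Removing the conditioning on $F$ costs a constant factor, so

$$1+\chi^2\le C\sup_{F'\text{ good}}\Big[\mathbb E_\theta\cosh\big(m\epsilon^2\sqrt{k/s}\,\langle g_\theta,F'\rangle\big)\Big]^s.$$

By (12) and (13), the argument of $\cosh$ lies in $[-1,1]$ for small $c_0$. On that interval $\cosh x\le1+x^2$. Now (11) and (13) give

$$1+\chi^2\le C\exp(Cm^2\epsilon^4k^{-p})\le Ce^{\eta L/2}.$$

Lemma A.2 completes the proof. ∎

### A.3 External statements

**Theorem A.3** (Golowich et al., 2018, Theorem 1). *Consider scalar networks of depth $d$ that satisfy Assumption 4.1 and have Frobenius norm product at most $M$. On any $m$ inputs of norm at most $B$, their empirical Rademacher complexity is at most $BM(\sqrt{2d\log2}+1)/\sqrt m$.*

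We use the standard concentration, symmetrization and contraction inequalities from Boucheron et al. (2013). In particular, for a class of functions bounded by $b$, the quantity $m^{-1/2}\mathbb E\sup_h|\sum_s\xi_sh(\mathbf x_s)|$ satisfies two bounds with absolute constants.

- *Dudley's bound.* If the class has covering numbers at most $(A/u)^v$ in the supremum norm for $0<u\le b\le A$, with $v\ge1$, the quantity is at most $Cb\sqrt{v\log(eA/b)}$.
- *Bernstein's maximal inequality.* If the class has $J$ members, each with second moment at most $V$, the quantity is at most $C\big(\sqrt{V\log(2J)}+b\log(2J)/\sqrt m\big)$.

We also use the fact that $J\ge1$ affine functions on $\mathbb R^p$ have at most $C_pJ^p$ sign patterns.
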